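# The Price of Demographic Coherence: Invariants, Differential Privacy, and Reconstruction for Counting Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic coherence was proposed by Bun, Carmosino, Jain, Kaptchuk, and Sivakumar as a necessary condition for private data release. It is weaker than differential privacy, but how much accuracy this buys was left open. We answer the question, up to polylogarithmic factors, for every workload of counting queries under maximum error. We consider curators that are $(\alpha,\beta)$-coherent on each subgroup of at least $\gamma$ people, against predictors that see whole records.

Suppose that $\alpha$ is below an absolute constant, $\beta\le\alpha$, and $\gamma$ lies between $1/\alpha^2$ and the dataset size. We show that every such curator can be replaced by one that publishes $O(\alpha^2\gamma)$ fixed queries of the workload exactly and is otherwise $(\alpha/100,\delta)$-differentially private. The error grows by a factor polylogarithmic in $1/\delta$ and the sizes of the dataset, workload, and universe. Conversely, for small enough $\delta$, every release of this form is coherent on subgroups of size $O(\gamma\log\gamma+\alpha^{-2}\log(1/\beta))$.

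We also bound the optimal error from both sides by a spectral quantity, and we prove a converse to reconstruction attacks. Let $R$ be the size of the largest set of records whose membership can be mostly reconstructed from any answers of error $\eta$. For fixed $\alpha$ and $\beta$, coherence is achievable on all subgroups above size $O(R+1)$, with error $\eta$ times a polylogarithmic factor. With error $\eta$ it is impossible at size $R$, once $R\ge100$.

## 1 Introduction

A curator who wants to publish tables can consult two bodies of theory. Differential privacy (DP) [DMNS06] says how much noise is enough. Reconstruction attacks [DN03] show that certain levels of accuracy are unsafe. Bun et al. [BCJKS25] introduced *demographic coherence* as a condition between the two. The dataset is split at random, and the curator sees one half. A predictor built from the release must then treat the two halves of each large subgroup alike.

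They proved that DP implies coherence. They also proved that publishing one exact count is coherent, although it is not DP. They suggested that coherence might allow better accuracy for many tasks, and they asked what other ways there are to achieve it. These questions matter beyond the definition itself. If coherence is necessary for privacy, then the error it forces cannot be avoided by any choice of privacy definition.

**Differential privacy with invariants.** We answer both questions for counting queries, up to polylogarithmic factors. The answer is a design already in use. The 2020 US Census published a few statistics exactly, called *invariants*, and took DP measurements of the rest [A+22]. We show that this design is nearly optimal among all coherent curators, for every workload. Protecting subgroups of size $\gamma$ to within $\alpha$ allows about $\alpha^2\gamma$ invariants, and allows essentially no further gain in accuracy over DP.

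### 1.1 Our Contributions

Our results concern curators that protect every sufficiently large subgroup, against predictors that see whole records. Error means maximum error over the workload unless stated otherwise.

– **Coherence has nearly the same accuracy as DP with invariants.** For small $\alpha$, $\beta\le\alpha$, and $\gamma\ge1/\alpha^2$, any coherent curator is matched, up to a polylogarithmic factor in error, by $O(\alpha^2\gamma)$ invariants and a DP report. The invariants are queries of the workload and do not depend on the data. The converse holds with a logarithmic loss in $\gamma$ (Sections 7 and 8).

– **The optimal error has a spectral description.** The known spectral lower bound for DP is a maximum over attack sizes $t\le\varepsilon n$. In the parameter range of Theorem 7, coherence removes the sizes below about $\alpha^2\gamma$ from this maximum and keeps the rest. Our bounds on the coherent error do not depend on the size of the universe (Sections 6 and 8).

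– **Reconstruction determines which subgroups can be protected.** For fixed $\alpha$ and $\beta$, the smallest protectable subgroup is comparable to the largest reconstructible set of records, if the error may grow by a polylogarithmic factor. No such factor is needed for exact release (Section 9).

## 2 Overview of Framework

A dataset of $2n$ records is split uniformly into halves $X_a$ and $X_b$. The curator sees $X_a$ and answers $k$ counting queries. A learner turns the answers into a predictor with values in $[-1,1]$.

The curator is *$(\alpha,\beta)$-coherent at scale $\gamma$* if the following holds for every learner and every subgroup with at least $\gamma$ members. With probability at least $1-\beta$, the predictions on the subgroup's two halves are within Wasserstein distance $\alpha$.

We measure error in counts, relative to the curator's own input, as in a census. Publishing a small random sample is coherent, but its error is of order $\sqrt n$ even for one query. The interesting question is when one can do better.

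Two quantities describe a workload:

- The *spectral radius* $\rho_t$ is the error at which least squares can still recover the multiplicities of $t$ well-chosen records, to within about one each.
- The *reconstruction dimension* $\mathrm{rec}(\eta)$ is the largest number of records for which answers of error $\eta$ always determine 90% of the membership bits.

## 3 Overview of Technical Results

**Coherence and invariants.** Our main result is the following.

**Theorem 1** (Informal version of Theorems 5 and 6). *Let $\alpha$ be below an absolute constant, $\beta\le\alpha$, and $1/\alpha^2\le\gamma\le2n$. Suppose a counting workload can be answered with error $\eta$ by a curator that is $(\alpha,\beta)$-coherent at scale $\gamma$. Then it can be answered with error $\eta\cdot\mathrm{polylog}(k,n,|\mathcal X|,1/\delta)$ from $O(\alpha^2\gamma)$ invariants and an $(\alpha/100,\delta)$-DP report. For small enough $\delta$, such a release is coherent at scale $O(\gamma\log\gamma+\alpha^{-2}\log(1/\beta))$.*

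The proof has three steps.

1. Coherence with error $\eta$ forces $\rho_t=O(\alpha\eta)$ for all $t$ between about $\alpha^2\gamma$ and $\alpha n$. To show this, we vary the multiplicities of $t$ records over a range of width about $1/\alpha$. When $t\gg\alpha^2\gamma$, the random split cannot hide this variation, so an accurate release must respond to it. That response gives a biased predictor.
2. The radii $\rho_t$ at small $t$ can still be large, and these obstruct DP. We choose a square submatrix that maximizes a penalized determinant, and we publish its rows exactly. The remaining workload is a Schur complement. Its minors are small at *every* size up to $\alpha n$, since otherwise the submatrix could be improved.
3. A workload with small minors can be answered accurately under DP.

The same steps describe the optimal error.

**Theorem 2** (Informal version of Theorem 7). *Under the same assumptions, and for $\gamma\gtrsim\alpha^{-2}\log(n/\beta)$, the optimal coherent error $\eta^*$ satisfies*
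$$\frac1\alpha\max_{\alpha^2\gamma\,\lesssim\, t\,\le\,\alpha n}\rho_t\ \lesssim\ \eta^*\ \le\ \frac{\mathrm{polylog}(k,n,1/\beta)}{\alpha}\max_{\alpha^2\gamma/\log\gamma\,\lesssim\, t\,\le\,\alpha n}\rho_t .$$

**A converse to reconstruction.** The factor $\log\gamma$ appears because one exact count can carry $\log\gamma$ bits about a subgroup. For fixed $\alpha$, we remove it by rounding the invariants and using the reconstruction dimension.

**Theorem 3** (Informal version of Theorem 8). *Fix $\alpha\le1$ and $\beta<1/2$. If $\mathrm{rec}(\eta)\ge100$, then no curator with error $\eta$ is coherent at scale $\mathrm{rec}(\eta)$. Some curator with error $\eta\cdot\mathrm{polylog}(k,n)$ is coherent at scale $O(\mathrm{rec}(\eta)+1)$.*

The idea is that a set of records that cannot be reconstructed has a partial coloring of low discrepancy. Repeated halving then shows that the subsets of a subgroup produce few substantially different answer vectors.

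**Limitations.** The results are asymptotic and the constants are large. We do not give an efficient way to choose the invariants. A curator who protects only a prescribed list of subgroups, or only a restricted lens, may do better than our lower bounds. Finally, coherence is only a necessary condition. The curators in Theorems 2 and 3 may expose a small fraction of the records.

## 4 Related Work

**Demographic coherence.** Bun et al. [BCJKS25] show that $\varepsilon$-DP gives coherence on subgroups of size roughly $\varepsilon^2n/\alpha^2$. They show that one exact count is coherent on subgroups of size roughly $\sqrt{n\log n}/\alpha$. They give no lower bounds on error. Membership inference privacy [IYAZ22] uses a similar random split, but asks for a guarantee for each individual.

**Exact statistics.** Noiseless privacy [BBGLT11] and coupled-worlds privacy [BGKS13] protect exact statistics using randomness in the data. Cho and Awan [CA24] and Bailie, Gong, and Meng [BGM25] study the guarantees that survive when invariants accompany a DP release. Our main theorem goes in the other direction: it derives the invariant design from a necessary condition.

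**Optimal query release.** Least-squares attacks appear in [KRSU10], and reconstruction is linked to discrepancy in [MN12]. Our $\rho_t$ is a row-weighted form of the spectral lower bound of Nikolov, Talwar, and Zhang [NTZ13]. They and Nikolov [Nik15] give nearly optimal DP mechanisms for mean squared error at every dataset size; see [NTU26] for online release.

We need a counterpart for maximum error, a question raised in [Nik15]. Appendix A derives one from Gaussian factorization and the relative-error mechanism of [GGK+25]. It serves here as a tool, and we make no priority claim for it. Its sample-based variant is related to query release with public data [BCM+20].

**Techniques.** We use the following ideas from earlier work.

- The prior over multiplicities in Section 6 follows the fingerprinting method [BUV14, DSSUV15].
- Section 7 combines description length with DP, as max-information does [DFH+15, RRST16]. It uses the paired samples of [SZ20] and a bit-by-bit posterior argument like that of [SNJ23].
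- Section 8 uses the determinant bound of [LSV86], the maximal-volume principle [GT01], and restricted invertibility [SS12].
- Section 9 uses the standard halving construction of discrepancy theory [MWW93].

## 5 Formal Definitions

**Notation.**

- The universe $\mathcal X$ is finite. Records are counted with multiplicity. The full dataset has $2n$ records and the curator sees $n$ of them. For $C\subseteq\mathcal X$, we write $X|_C$ for the records of $X$ in $C$.
- A *workload* is a matrix $Q\in\mathbb R^{k\times\mathcal X}$ whose rows are queries. It is a *counting* workload if its entries lie in $\{0,1\}$. We write $Q(x)$ for a column, $Q(S)=\sum_{x\in S}Q(x)$ for the answers on $S$, and $Q_J$ for the rows in $J$.
- We assume there is a *blank* record $\bot$ with $Q(\bot)=0$. Since $n$ is public, this can be arranged by subtracting one column from all columns. For counting queries, one can instead complement the queries that hold on a fixed record.
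- The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\sigma_{\min}(A)=\min_{\|a\|_2=1}\|Aa\|_2$.
- For a predictor $h$, we write $h(S)$ for the empirical distribution of its values on $S$. The Wasserstein distance $\mathsf{dist}$ is the integral of the absolute difference of the CDFs. It is at least the difference of the means. We set it to 2 if either sample is empty.

**Definition 1** (Coherence at scale $\gamma$). Let $\gamma$ be a positive integer. A curator $\mathcal A$ on $\mathcal X^n$ *enforces $(\alpha,\beta)$-coherence at scale $\gamma$* if the following holds. For every $X\in\mathcal X^{2n}$, every $C\subseteq\mathcal X$ containing at least $\gamma$ records of $X$, and every learner $\mathcal L$,
$$\Pr\big[\mathsf{dist}\big(h(X_a|_C),h(X_b|_C)\big)>\alpha\big]\le\beta .$$
Here $I\subseteq[2n]$ is a uniform set of size $n$, $X_a=(x_i)_{i\in I}$, $X_b=(x_i)_{i\notin I}$, and $h=\mathcal L(\mathcal A(X_a)):\mathcal X\to[-1,1]$.

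This is the definition of [BCJKS25] with the full lens, imposed for every one-element collection $\{C\}$. A union bound gives their definition for any finite collection $\mathcal C$, with failure probability $\beta|\mathcal C|$. Scale $2n$ is coherence for the whole population.

**Definition 2** (Error). A curator has *error $\eta$* if $\Pr[\|\mathcal A(S)-Q(S)\|_\infty\le\eta]\ge9/10$ for every $S\in\mathcal X^n$.

**Definition 3** (Spectral radius). For $t\ge1$, let
$$\rho_t=\max_{V,P}\ \sqrt t\,\sigma_{\min}(P^{1/2}V).$$
Here $V$ ranges over lists of $t$ columns of $Q$, and $P$ over nonnegative diagonal matrices of trace 1. Let $\rho_{[a,b]}$ be the maximum of $\rho_t$ over positive integers $t\in[a,b]$.

A maximizing pair satisfies
$$\|Va\|_\infty\ge\|P^{1/2}Va\|_2\ge\rho_t\|a\|_2/\sqrt t\qquad\text{for all }a\in\mathbb R^t.\tag{1}$$
Deleting columns cannot decrease $\sigma_{\min}$, so $\rho_t/\sqrt t$ is nonincreasing in $t$.

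**Definition 4** (Reconstruction dimension). A set of $t$ distinct nonzero columns $v_1,\dots,v_t$ is *$\eta$-reconstructible* if $\|\sum_ia_iv_i\|_\infty>2\eta$ for every $a\in\{-1,0,1\}^t$ with at least $t/10$ nonzero entries. Let $\mathrm{rec}(\eta)$ be the largest $t\le n$ for which such a set exists, or 0 if there is none.

**Definition 5** (Sample-assisted DP). An algorithm is *sample-assisted $(\varepsilon,\delta)$-DP* if it has the following form. It draws a set $T$ of input positions, including each independently with a fixed probability $p\le\varepsilon$. Conditioned on $T$, it is $(\varepsilon,\delta)$-DP with respect to replacing the record at any position outside $T$. Ordinary DP is the case $p=0$.

## 6 Coherence Enforcing Algorithms Must Incur Error

**Theorem 4.** *There are absolute constants $\alpha_0,c,K>0$ such that the following holds for every workload. Let $\beta\le\alpha\le\alpha_0$ and $1/\alpha^2\le\gamma\le2n$. If a curator with error $\eta$ enforces $(\alpha,\beta)$-coherence at scale $\gamma$, then*
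$$\eta\ge\frac c\alpha\,\rho_{[K\alpha^2\gamma,\ \alpha n]}.$$

*Proof.* We may assume that the curator first shuffles its input. This preserves the error. It also preserves coherence, because the new experiment on $X$ is a mixture of the old experiments on permutations of $X$.

Fix an integer $t\in[K\alpha^2\gamma,\alpha n]$ with $\rho_t>0$, and a maximizing pair $V,P$. The columns of $V$ are distinct and nonzero. Let $s=\lfloor t/2\rfloor\ge t/3$. Name $2s$ of the corresponding records $x_1,x_1',\dots,x_s,x_s'$, and let $C$ be the set of these records. Set
$$W=\lfloor1/(100\alpha)\rfloor-1,\qquad M=\max\{\gamma,4sW\}\le2n.$$
For small $\alpha_0$ we have $W\ge1/(200\alpha)$. Write $M=\sum_{j=1}^sM_j$ with $M_j\in\{\lfloor M/s\rfloor,\lceil M/s\rceil\}$, and let $B_j=\lfloor M_j/2\rfloor$.

For $b\in\{0,\dots,W\}^s$, the dataset $X^b$ contains

- $B_j+b_j$ copies of $x_j$, for each $j$;
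- $M_j-B_j-b_j$ copies of $x_j'$, for each $j$;
- $2n-M$ blanks.

Since $M_j\ge4W$, each record of $C$ occurs at least $M_j/4\ge M/(8s)$ times.

Let $c_j$ be the number of copies of $x_j$ in $X_a$. Given a report $y$, let $\hat c_j$ be the corresponding coordinate of the least-squares solution $(P^{1/2}V)^+P^{1/2}y$. If the report has error at most $\eta$, then (1) gives
$$\sum_j(\hat c_j-c_j)^2\le\eta^2t/\rho_t^2.\tag{2}$$

Define the test $H_j=\mathbf 1[\hat c_j>B_j/2+W/4]$, and let $g_j(b)$ be its expectation in the experiment on $X^b$. Let $\chi_i=1$ if $i\in I$ and $\chi_i=-1$ otherwise. For $z\in\{x_j,x_j'\}$, put
$$a_z(b)=\mathbb E[H_j\chi_i],$$
where $i$ is a position of $X^b$ holding $z$. Because of the shuffle, the choice of $i$ does not matter.

**Claim 1.** *For every $b$, we have $\sum_{z\in C}|a_z(b)|\le20\alpha s$.*

*Proof.* Consider the learner that sets $h(z)=\mathrm{sign}(a_z(b))H_j$ for $z\in\{x_j,x_j'\}$, and $h=0$ elsewhere. Sums below run over the $M$ positions holding records of $C$. Let $h_i$ be the prediction at position $i$, and let $N$ be the number of these positions in $I$.

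The sum $\sum_ih_i(\mathbf 1[i\in I]-N/M)$ equals $N(M-N)/M$ times the difference between the mean predictions on the two halves. It vanishes if $N\in\{0,M\}$. Hence
$$\sum_ih_i\chi_i\le\tfrac M2\,\mathsf{dist}\big(h(X_a|_C),h(X_b|_C)\big)+2|N-M/2| .$$

The expected distance is at most $\alpha+2\beta\le3\alpha$. The hypergeometric variable $N$ has variance at most $M/4$, so the last term has expectation at most $\sqrt M\le\alpha M$. The left side has expectation at least $\frac M{8s}\sum_z|a_z(b)|$. Thus $\frac M{8s}\sum_z|a_z(b)|\le2.5\,\alpha M$. ∎

**Claim 2.** *If $b_j<W$, then $g_j(b+e_j)-g_j(b)=a_{x_j}(b+e_j)-a_{x_j'}(b)$.*

*Proof.* Order the two datasets so that they differ only at position $i$, which holds $x_j$ in the first and $x_j'$ in the second. In each experiment,
$$\mathbb E[H_j]=\mathbb E[H_j\chi_i]+2\,\mathbb E\big[H_j\mathbf 1[i\notin I]\big].$$
The last term is the same in both, because the curator does not see position $i$ when $i\notin I$. ∎

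Now draw the $b_j$ independently. Each is $0$ with probability $1/4$, is $W$ with probability $1/4$, and is otherwise uniform on $\{0,\dots,W\}$. Let $G_j(w)=\mathbb E[g_j(b)\mid b_j=w]$.

Every value of $b_j$ has probability at least $1/(2(W+1))$. Summing Claim 2 over the values of $b_j$ therefore gives
$$G_j(W)-G_j(0)\le2(W+1)\,\mathbb E\big[|a_{x_j}(b)|+|a_{x_j'}(b)|\big].$$
By Claim 1,
$$\frac1s\sum_j\big(G_j(W)-G_j(0)\big)\le40\alpha(W+1)\le0.4.\tag{3}$$

Suppose that $\eta\le\rho_tW/1000$. Condition on $b_j=w$, where $w\in\{0,W\}$. The test $H_j$ equals $\mathbf 1[w=W]$ unless one of three events occurs.

1. The report has error above $\eta$. This has probability at most $0.1$.
2. $|c_j-(B_j+w)/2|\ge W/8$. By Chebyshev's inequality, this has probability at most $16M_j/W^2\le\max\{96\gamma/(tW^2),\,128/W\}$. This is at most $0.01$ for large $K$ and small $\alpha_0$.
3. The report has error at most $\eta$, but $|\hat c_j-c_j|\ge W/8$. By (2), at most $64t/10^6\le s/1000$ indices $j$ have this property in any outcome. Since $\Pr[b_j=w]\ge1/4$, the conditional probability is at most $0.004$ on average over $j$.

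So the left side of (3) is at least $1-2(0.114)>0.4$, a contradiction. Hence $\eta>\rho_tW/1000\ge c\rho_t/\alpha$. ∎

## 7 Differentially Private Algorithms with Invariants Enforce Coherence

Throughout this section,
$$\alpha\in(0,1],\quad\beta\in(0,\tfrac12),\quad\varepsilon=\frac{\alpha}{100},\quad\delta=\frac{\varepsilon\beta}{8n},\quad\gamma\ge\frac{4000\ln(8/\beta)}{\alpha^2}.\tag{4}$$
Every curator that we construct shuffles its input first.

**Theorem 5.** *Assume (4), and let $r\ln(2\gamma+1)\le\alpha^2\gamma/1024$. Consider a curator that shuffles its input and then publishes $r$ fixed counting queries exactly, together with an $(\varepsilon,\delta)$-DP report. This curator enforces $(\alpha,\beta)$-coherence at scale $\gamma$. The same holds if the report is sample-assisted $(\varepsilon,\delta)$-DP.*

The theorem follows from a more general lemma, which we use again in Section 9.

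**Lemma 1.** *Assume (4). Suppose a curator shuffles its input, computes a sample-assisted $(\varepsilon,\delta)$-DP report $Y$ and a statistic $Z$, and outputs a function of $(Y,Z)$.*

*Suppose also that, for every $M\in[\gamma,2n]$ and all multisets $F,G$ with $|G|\le2M$ and $|F|+|G|\le2n$, there are lists $\mathcal Z(y)$ with two properties:*

- *each list has at most $e^{\alpha^2M/1024}$ elements;*
- *$\Pr[Z\notin\mathcal Z(Y)]\le\beta/4$ whenever the shuffled input consists of $F$ and part of $G$, in any order.*

*Then the curator enforces $(\alpha,\beta)$-coherence at scale $\gamma$.*

We first isolate the use of differential privacy.

**Claim 3.** *Let $s$ be uniform in $\{\pm1\}^N$, and let $Y$ be an $(\varepsilon,\delta)$-DP function of $s$. Suppose that $\Pr_s[(s,y)\in E]\le\pi$ for every fixed $y$. Then*
$$\Pr[(s,Y)\in E]\le e^{2\varepsilon^2N}\sqrt\pi+N\delta/\varepsilon .$$

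*Proof.* Let $b_i=\mathbb E[s_i\mid s_{<i},Y]$, with $b_i=0$ on prefixes of posterior probability zero. Let $A$ be the event $b_i>2\varepsilon$. Differential privacy gives $\Pr[A,s_i=1]\le e^\varepsilon\Pr[A,s_i=-1]+\delta/2$. Therefore
$$\Pr[A]\big((1+2\varepsilon)-e^\varepsilon(1-2\varepsilon)\big)\le\delta,$$
and so $\Pr[A]\le\delta/(2\varepsilon)$. By symmetry and a union bound, all $|b_i|\le2\varepsilon$ except with probability $N\delta/\varepsilon$.

Let $\tilde b_i=b_i\mathbf 1[|b_i|\le2\varepsilon]$. Outside the exceptional event, the posterior probability of $s$ given $y$ is $2^{-N}\prod_i(1+\tilde b_is_i)$. For fixed $y$, the value $\tilde b_i$ depends only on $s_{<i}$. Under uniform $s$ we thus have
$$\mathbb E\prod_i(1+\tilde b_is_i)^2\le(1+4\varepsilon^2)^N.$$
Apply Cauchy–Schwarz for each $y$, and average over $y$. ∎

*Proof of Lemma 1.* Fix $X$, a subgroup $C$ with $M\ge\gamma$ members, and a learner together with its coins.

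We generate the split and the shuffle together. Arrange the $2n$ records uniformly in an $n\times2$ table, and let independent fair bits $s_i\in\{\pm1\}$ select one record from each row. Call a row *active* if it contains a member of $C$. There are at most $M$ active rows. Let $G$ contain both records of each active row, and let $F$ contain the selected records of the other rows.

We exclude three events.

- One half contains fewer than $M/4$ members of $C$. By Hoeffding's inequality, this has probability at most $2e^{-M/8}$.
- The sample $T$ contains more than $\alpha M/16$ active rows. By a Chernoff bound, this has probability at most $2^{-\alpha M/16}$.
- $Z\notin\mathcal Z(Y)$. This has probability at most $\beta/4$.

Consider any predictor $h$. For a member $j$ of $C$ with prediction $h_j$, let
$$w_j(\theta)=\mathbf 1[h_j\le\theta]-\mathrm{cdf}_{h(X|_C)}(\theta).$$
Let $\chi_j=\pm1$ indicate its half, and let $N_a,N_b$ be the sizes of the two halves of $C$. Since $\sum_jw_j(\theta)=0$, the difference of the two CDFs at $\theta$ is
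$$\frac M{2N_aN_b}\sum_j\chi_jw_j(\theta)=\frac M{2N_aN_b}\sum_{i\text{ active}}s_i\,\omega_i(\theta).$$
Here $\omega_i$ depends only on $h$ and the table, and $|\omega_i|\le1$. Outside the excluded events, the leading factor is at most $8/(3M)$.

Call a row *free* if it is active and not in $T$. Define
$$\Psi_h(s)=\int_{-1}^1\Big|\sum_{i\text{ free}}s_i\omega_i(\theta)\Big|\,d\theta .$$
Outside the excluded events, a distance above $\alpha$ implies $\Psi_h(s)>3\alpha M/8-\alpha M/8=\alpha M/4$.

Condition on the table, on $T$, and on the bits of all rows that are not free. For a fixed $h$, we have $\mathbb E\Psi_h\le2\sqrt M\le\alpha M/8$. Flipping one bit changes $\Psi_h$ by at most 4. McDiarmid's inequality gives
$$\Pr[\Psi_h>\alpha M/4]\le e^{-\alpha^2M/512}.$$

Let $E$ be the set of pairs $(s,y)$ such that $\Psi_h(s)>\alpha M/4$ for the predictor $h$ built from $(y,z)$, for some $z\in\mathcal Z(y)$. For fixed $y$, this event has probability at most $e^{-\alpha^2M/1024}$. Under our conditioning, $Y$ is an $(\varepsilon,\delta)$-DP function of the free bits. Claim 3 therefore gives
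$$\Pr[(s,Y)\in E]\le e^{\alpha^2M/5000-\alpha^2M/2048}+M\delta/\varepsilon\le e^{-\alpha^2M/4000}+\beta/4 .$$

The total failure probability is at most $4e^{-\alpha^2M/4000}+\beta/2\le\beta$. ∎

*Proof of Theorem 5.* Let $Z$ be the vector of exact counts. Given $F$ and $G$, it takes at most $(2M+1)^r$ values. Since $\ln(2M+1)/M$ is decreasing, this is at most $e^{\alpha^2M/1024}$ for all $M\ge\gamma$. Apply Lemma 1. ∎

## 8 Coherence Enforcing Algorithms Are Matched by Differential Privacy with Invariants

We can now state the main results formally. We decrease $\alpha_0$ and increase $K$ as needed.

**Theorem 6** (Coherence $\Rightarrow$ DP with invariants). *Let $\beta\le\alpha\le\alpha_0$ and $1/\alpha^2\le\gamma\le2n$. Suppose that some curator for a workload $Q$ has error $\eta$ and enforces $(\alpha,\beta)$-coherence at scale $\gamma$.*

*Then there are a set $J$ of $O(\alpha^2\gamma)$ queries of $Q$ and a matrix $\Gamma$ with the following property. For every $\delta\in(0,1/2)$, there is an $(\alpha/100,\delta)$-DP algorithm $\mathcal M$ such that the curator*
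$$S\longmapsto\Gamma\,Q_J(S)+\mathcal M(S)$$
*has error at most $\eta\cdot\mathrm{polylog}(k,n,|\mathcal X|,1/\delta)$.*

*If $Q$ is a counting workload and $\delta\le\alpha\beta/(800n)$, this curator enforces $(\alpha,\beta)$-coherence at scale $O(\gamma\log\gamma+\alpha^{-2}\log(1/\beta))$.*

**Theorem 7** (Optimal error). *Let $Q$ be a counting workload, let $0<\beta\le\alpha\le\alpha_0$, and let $K\alpha^{-2}\ln(n/\beta)\le\gamma\le2n$. Let $\eta^*$ be the infimum of the error over curators that enforce $(\alpha,\beta)$-coherence at scale $\gamma$. Then*
$$\frac c\alpha\,\rho_{[K\alpha^2\gamma,\ \alpha n]}\ \le\ \eta^*\ \le\ \frac{\mathrm{polylog}(k,n,1/\beta)}{\alpha}\,\rho_{[\alpha^2\gamma/(K\ln\gamma),\ \alpha n]} .$$

Say that a matrix is *$(m,\Delta)$-small* if, for every $1\le t\le m$, all its $t\times t$ minors have absolute value at most $\Delta^t$. Both theorems rest on two lemmas. The first selects the invariants.

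**Lemma 2.** *For every workload $Q$ and integers $1\le r\le m$, there are a set $J$ of at most $8r$ queries and a matrix $\Gamma$ such that $Q-\Gamma Q_J$ is $(m,\,420\rho_{[r,m]})$-small.*

The second answers what remains. It is proved in Appendix A.

**Lemma 3.** *Let $\varepsilon\in(0,1]$ and $\delta,\xi\in(0,1/2)$. Let $Q'$ be an $(m,\Delta)$-small workload of $k$ queries, with $m\ge\varepsilon n/2$. Then $Q'$ can be answered with failure probability at most $\xi$*

*(a) by an $(\varepsilon,\delta)$-DP algorithm, with maximum error $\frac\Delta\varepsilon\,\mathrm{polylog}(k,n,|\mathcal X|,\frac1\varepsilon,\frac1\delta,\frac1\xi)$;*

*(b) by a sample-assisted $(\varepsilon,\delta)$-DP algorithm, with maximum error $\frac\Delta\varepsilon\,\mathrm{polylog}(k,n,\frac1\delta,\frac1\xi)$.*

### 8.1 Selecting the Invariants

We use the following form of restricted invertibility.

**Fact 1** ([SS12]). *Let $B$ be a nonzero matrix with $t$ columns, and let $\theta\in(0,1)$. There is a set $T$ of at least $\lfloor\theta^2\|B\|_F^2/\|B\|_2^2\rfloor$ columns with $\sigma_{\min}(B_T)^2\ge(1-\theta)^2\|B\|_F^2/t$.*

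**Claim 4.** *Every $t\times t$ submatrix $A$ of $Q$ satisfies $\sigma_j(A)\le7(t/j)\,\rho_{\lceil j/4\rceil}$ for $1\le j\le t$.*

*Proof.* Write $\sigma=\sigma_j(A)$, and assume $\sigma>0$. Multiply $A$ on the left by a contraction so that the result $B$ has $j$ singular values equal to $\sigma$ and the others zero.

If $j\ge2$, then $\lfloor j/2\rfloor\ge\lceil j/4\rceil$. Fact 1 with $\theta^2=1/2$ therefore gives a set $T$ of $\lceil j/4\rceil$ columns with
$$\sigma_{\min}(A_T)^2\ge\sigma_{\min}(B_T)^2\ge j\sigma^2/(12t).$$
If $j=1$, the longest column of $B$ gives the same bound.

Taking $P$ uniform on the $t$ rows of $A$ yields $\rho_{\lceil j/4\rceil}^2\ge j^2\sigma^2/(48t^2)$. ∎

*Proof of Lemma 2.* Let $u=4r$. If $Q$ has rank at most $u$, let $J$ be a row basis and choose $\Gamma$ so that $Q=\Gamma Q_J$.

Otherwise, put $\Lambda=\rho_{[r,m]}>0$ and $\Delta=420\Lambda$. Let $D_t$ be the largest absolute value of a $t\times t$ minor of $Q$, or 0 if there is none. Then $D_u>0$.

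Let $A$ be a $t\times t$ submatrix with $2u<t\le9m$. We bound its singular values in two groups.

- The product of the top $u$ singular values is the operator norm of the $\binom tu\times\binom tu$ matrix of $u\times u$ minors of $A$. So it is at most $\binom tuD_u\le2^tD_u$.
- For $u<j\le t$, we have $r\le\lceil j/4\rceil\le3m$. Since $\rho_i/\sqrt i$ is nonincreasing, $\rho_{\lceil j/4\rceil}\le2\Lambda$. Claim 4 gives $\sigma_j(A)\le14\Lambda t/j$.

We also have $\prod_{j=u+1}^t(t/j)\le t^t/t!\le e^t$ and $t<2(t-u)$. Therefore
$$D_t\le(2e)^t(14\Lambda)^{t-u}D_u<\Delta^{t-u}D_u .\tag{5}$$

Choose $s\in[u,9m]$ to maximize $D_s/\Delta^s$. Then $D_s>0$, and (5) shows that $s\le2u=8r$. Let $A=Q_{J,T}$ be an $s\times s$ submatrix attaining $D_s$, and set $\Gamma=Q_{\cdot,T}A^{-1}$.

The matrix $Q'=Q-\Gamma Q_J$ vanishes on the rows $J$ and the columns $T$. Elsewhere it is the Schur complement of $A$. So every nonzero $t\times t$ minor of $Q'$ is, up to sign, an $(s+t)\times(s+t)$ minor of $Q$ divided by $\det A$.

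For $t\le m$, we have $s+t\le9m$. By the choice of $s$, such a minor has absolute value at most $D_{s+t}/D_s\le\Delta^t$. ∎

### 8.2 Proofs of the Main Theorems

In both proofs, let $m=\lfloor\alpha n\rfloor$ and $\varepsilon=\alpha/100$. Since $2n\ge1/\alpha^2$, we have $m\ge\alpha n/2$ and $\log(1/\varepsilon)=O(\log n)$.

*Proof of Theorem 6.* Let $r=\lceil K\alpha^2\gamma\rceil$. For small $\alpha_0$, we have $r\le4K\alpha^2n\le m$. Theorem 4 gives $\rho_{[r,m]}\le\alpha\eta/c$.

By Lemma 2, there are $J$ and $\Gamma$, with $|J|\le8r$, such that $Q-\Gamma Q_J$ is $(m,O(\alpha\eta))$-small. Let $\mathcal M$ shuffle its input and answer this workload by Lemma 3(a), with $\xi=1/10$. This gives the stated error.

The last assertion follows from Theorem 5, since $|J|\ln(2\gamma'+1)\le\alpha^2\gamma'/1024$ once $\gamma'$ is a large enough multiple of $\gamma\log\gamma$. ∎

*Proof of Theorem 7.* The lower bound is Theorem 4. For the upper bound, let
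$$r=\left\lfloor\frac{\alpha^2\gamma}{8192\ln(2\gamma+1)}\right\rfloor .$$
For large $K$, we have $1\le r\le m$ and $r\ge\alpha^2\gamma/(K\ln\gamma)$, and $\gamma$ satisfies (4).

Publish the at most $8r$ invariants from Lemma 2. Answer the remaining workload by Lemma 3(b), with $\delta$ as in (4) and $\xi=1/10$. Theorem 5 gives coherence at scale $\gamma$, and Lemma 3(b) gives the error. ∎

**Example: one-way marginals.** Consider the $k$ one-way marginals on $\{0,1\}^k$. We always have $\rho_t\le\sqrt t$, and $\rho_t=0$ for $t>k$. The nonconstant columns of a $0/1$ Sylvester–Hadamard matrix give $\rho_t\ge\sqrt t/2$ for $t\le k/2$.

Theorem 7 therefore shows an abrupt change. The optimal error is zero for $k\lesssim\alpha^2\gamma/\log\gamma$. For $k\gtrsim\alpha^2\gamma$, it is $\sqrt{\min\{k,\alpha n\}}/\alpha$ up to polylogarithmic factors.

## 9 Workloads That Resist Reconstruction Can Be Released Coherently

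The next theorem allows real-valued queries and does not require $\alpha$ to be small.

**Theorem 8.** *Let $Q$ be any workload, let $\eta\ge0$, and let $R=\mathrm{rec}(\eta)$.*

*(a) If $R\ge100$, no curator with error $\eta$ enforces $(1,1/2)$-coherence at scale $R$.*

*(b) Let $\alpha\in(0,1]$ and $\beta\in(0,1/2)$. Suppose that, for a large enough absolute constant $K$,*
$$\gamma\ge\frac K{\alpha^2}\Big((R+1)\ln^2(2/\alpha)+\ln(1/\beta)\Big).\tag{6}$$
*Then some curator with error $\eta\cdot\alpha^{-2}\,\mathrm{polylog}(k,n,1/\beta)$ enforces $(\alpha,\beta)$-coherence at scale $\gamma$. If $\eta=0$, publishing $Q(S)$ exactly does so.*

*(c) If (6) holds with $\gamma=2n$, the error in (b) improves to $O(\eta\,\alpha^{-2}\ln^3(2/\alpha))$.*

*Parts (a) and (c) remain true if any norm replaces $\ell_\infty$ in Definitions 2 and 4.*

The upper bounds use the following compression lemma, which holds in any norm.

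**Lemma 4.** *Let $j\ge1$ be an integer, and let $w>0$ satisfy $w\ge\mathrm{rec}(\eta)$. Every multiset $A$ of at most $\min\{n,2^jw\}$ records has sub-multisets $A_0,\dots,A_j$, each of size at most $w$, such that*
$$\Big\|Q(A)-\sum_{i=0}^j2^iQ(A_i)\Big\|\le14j2^j\eta .$$

*Proof.* We describe one halving step on a multiset $B\subseteq A$. Discard the records with zero columns. Give opposite signs to pairs of records with equal columns, until the unsigned columns are distinct.

Suppose more than $w$ records remain unsigned. Their columns are not $\eta$-reconstructible, so we can sign at least a tenth of them with a signed sum of norm at most $2\eta$. Repeat until at most $w$ remain. Since $0.9^7<1/2$, this takes at most $7j$ repetitions.

Let $B_0$ be the unsigned records, and let $B'$ be the smaller of the two sign classes. Then $|B_0|\le w$, $|B'|\le|B|/2$, and
$$\|Q(B)-Q(B_0)-2Q(B')\|\le14j\eta .$$

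Apply this step $j$ times, starting from $A$ and continuing each time with $B'$. Let $A_0,\dots,A_{j-1}$ be the unsigned sets, and let $A_j$ be the final $B'$. The errors sum to at most $14j\eta\sum_{i<j}2^i$. ∎

*Proof of Theorem 8.* **Part (a).** Let $C=\{x_1,\dots,x_R\}$ be records whose columns are $\eta$-reconstructible. Let $X$ consist of one copy of each, together with blanks.

Given a report $y$, the learner looks for $\hat s\in\{0,1\}^R$ with $\|\sum_i\hat s_iQ(x_i)-y\|\le\eta$. If it finds one, it sets $h(x_i)=2\hat s_i-1$. With probability at least $0.9$, the true membership vector is such a solution. In that case $\hat s$ is wrong in fewer than $R/10$ places.

By Chebyshev's inequality, each half contains at least $2R/5$ members of $C$, except with probability $25/R\le1/4$. When both events hold, the mean predictions differ by at least
$$2-2\cdot\frac{R/10}{2R/5}=\frac32 .$$
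This happens with probability at least $0.65$.

**A covering bound.** For the remaining parts, we may assume $\gamma\le2n$, since otherwise coherence is vacuous. Then (6) gives $R+1\le n$, and $\gamma$ satisfies (4).

Let $j$ be the least positive integer with $(j+1)^22^{-j}\le\alpha^2/4096$. Then $2^j=O(\alpha^{-2}\ln^2(2/\alpha))$. Set
$$\eta_1=14j2^j\eta=O\big(\eta\,\alpha^{-2}\ln^3(2/\alpha)\big).$$

For $M\ge\gamma$, put $w=2M/2^j$. By (6), $w\ge R$. A multiset of at most $2M$ records has at most $(e2^j)^w$ sub-multisets of size at most $w$. So the number of vectors $\sum_i2^iQ(A_i)$ that Lemma 4 can produce from it is at most
$$(e2^j)^{(j+1)w}\le e^{(j+1)^2w}\le e^{\alpha^2M/2048}.\tag{7}$$

**Part (c).** Take $M=2n$. The curator applies Lemma 4 to its input and outputs $Z=\sum_i2^iQ(A_i)$. Its error is at most $\eta_1$. Applying (7) to $F\cup G$ verifies the hypothesis of Lemma 1, with $Y$ constant.

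**Part (b).** Fix $F$ and $G$ as in Lemma 1, and apply (7) to $G$. We obtain a set $\mathcal V$ of at most $e^{\alpha^2M/2048}$ vectors with the following property: for every input $S$ made of $F$ and part of $G$, the vector $Q(S)$ is within $\eta_1$ of $\mathcal V$. If $\eta=0$, Lemma 1 now applies with $Z=Q(S)$ and $Y$ constant.

Let $\eta>0$. If $R<t\le n$, then $\rho_t\le7\eta$. Otherwise, by (1), the maximizing columns would be $\eta$-reconstructible, since $7/\sqrt{10}>2$. So Lemma 2, with $r=R+1$ and $m=n$, gives $J$ and $\Gamma$ such that $|J|\le8(R+1)$ and $Q'=Q-\Gamma Q_J$ is $(n,O(\eta))$-small.

Let $Y$ estimate $Q'(S)$ by Lemma 3(b), with $\varepsilon,\delta$ as in (4) and $\xi=\min\{\beta/4,1/10\}$. Its error bound is $\eta_2=\eta\,\alpha^{-1}\,\mathrm{polylog}(k,n,1/\beta)$. Put $\eta_3=\max\{\eta_1,\eta_2\}$.

Fix a maximal $\eta_3$-separated subset $\mathcal N$ of the column space of $\Gamma$, in the $\ell_\infty$ norm. Let $Z$ be a point of $\mathcal N$ nearest to $\Gamma Q_J(S)$. The curator outputs $Y+Z$. With probability at least $1-\xi$, its error is at most $2\eta_3$, which has the required size.

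On that event, $Z$ is within $3\eta_3$ of $v-Y$ for some $v\in\mathcal V$. By comparing volumes in the column space of $\Gamma$, a set of diameter $6\eta_3$ contains at most $13^{|J|}$ points of $\mathcal N$. So $Z$ lies in a list that is determined by $F,G,Y$ and has size at most
$$e^{\alpha^2M/2048}\cdot13^{8(R+1)}\le e^{\alpha^2M/1024}.$$
The last inequality uses (6). Lemma 1 completes the proof. ∎

We close with three consequences.

**Releasing several columns.** Bun et al. analyze the release of one shuffled binary column, and observe that their reasoning breaks down for several columns. Releasing $d$ binary columns, shuffled together, is equivalent to releasing a histogram with $2^d-1$ nonblank cells. Here $\mathrm{rec}(0)=\min\{2^d-1,n\}$.

For fixed $\alpha$ and $\beta$, this release is therefore coherent at scale $O(2^d)$, independently of $n$. It is not coherent at scale $2^d-1$ when $100\le2^d-1\le n$.

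**The number of invariants is nearly optimal.** For large $\gamma$, Theorem 8(b) shows that an exact histogram with $k=\Theta(\alpha^2\gamma/\ln^2(2/\alpha))$ nonblank cells is coherent at scale $\gamma$.

Suppose fewer than $k$ of its cells are invariants. Then two neighboring inputs have the same invariants but different answers. So no $(\varepsilon,\delta)$-DP report with $0.1e^\varepsilon+\delta<0.9$ can bring the error to zero. Thus the bound on $|J|$ in Theorem 6 is optimal up to a factor $O(\ln^2(2/\alpha))$.

**The logarithm in Theorem 5 is necessary.** Coin-weighing schemes [Lin65, CM66] give $r$ counting queries that determine the membership of $\Omega(r\log r)$ records exactly. By Theorem 8(a), for large $r$ and $n$, publishing these counts violates $(1,1/2)$-coherence at scale $\Omega(r\log r)$.

## References

- [A+22] J. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown Algorithm. *Harvard Data Science Review*, 2022.
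- [BBGLT11] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT 2011.
- [BCJKS25] M. Bun, M. Carmosino, P. Jain, G. Kaptchuk, S. Sivakumar. Enforcing demographic coherence: A harms aware framework for reasoning about private data release. arXiv:2502.02709.
- [BCM+20] R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. ICML 2020.
- [BGKS13] R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy. FOCS 2013.
- [BGM25] J. Bailie, R. Gong, X.-L. Meng. A refreshment stirred, not shaken: Invariant-preserving deployments of differential privacy for the U.S. Decennial Census. arXiv:2501.08449.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CA24] Y. H. Cho, J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468.
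- [CM66] D. Cantor, W. Mills. Determination of a subset from certain combinatorial properties. *Canadian J. Math.*, 1966.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DN03] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.
- [DPW13] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [GGK+25] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.
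- [GT01] S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 2001.
- [IYAZ22] Z. Izzo, J. Yoon, S. Arik, J. Zou. Provable membership inference privacy. 2022.
- [KRSU10] S. Kasiviswanathan, M. Rudelson, A. Smith, J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. STOC 2010.
- [Lin65] B. Lindström. On a combinatorial problem in number theory. *Canadian Math. Bull.*, 1965.
- [LSV86] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- [MN12] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.
- [MWW93] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.
- [Nik15] A. Nikolov. An improved private mechanism for small databases. ICALP 2015.
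- [NTU26] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC 2013.
- [RRST16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.
- [SNJ23] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS 2023.
- [SS12] D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.
- [SZ20] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.

## A Answering Workloads with Small Minors

This appendix proves Lemma 3. The algorithm runs for $N=\lfloor\log_2k\rfloor+1$ rounds. In each round, it computes a confidence interval for every unanswered query and answers the half with the shortest intervals. Let $L=\lceil\log_2n\rceil+1$.

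### A.1 Preliminaries

**Fact 2** ([GGK+25, Theorem 3.1]). *Let $\mathcal F$ be a family of counting queries. Let $\varepsilon\in(0,1]$, $\delta,\xi\in(0,1)$, and $\zeta\in(0,1/2)$. There is an $(\varepsilon,\delta)$-DP algorithm that, with probability at least $1-\xi$, returns estimates satisfying*
$$|\hat c_f-f(S)|\le\zeta f(S)+\kappa_0/\zeta\qquad\text{for all }f\in\mathcal F.\tag{8}$$
*Here $\kappa_0=\varepsilon^{-1}\,\mathrm{polylog}(n,|\mathcal X|,|\mathcal F|,\frac1\varepsilon,\frac1\zeta,\frac1\delta,\frac1\xi)$.*

A random sample gives the same kind of guarantee. Include each position with probability $p$, and let $\hat c_f$ be the sample count divided by $p$. Put $\lambda=\ln(2|\mathcal F|/\xi)$. By Bernstein's inequality, with probability at least $1-\xi$, every $f\in\mathcal F$ satisfies
$$|\hat c_f-f(S)|\le\sqrt{2\lambda f(S)/p}+\lambda/p .$$
This implies (8) for all $\zeta\le1/4$, with $\kappa_0=\lambda/p$.

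**Claim 5.** *Suppose we have estimates satisfying (8) for each $\zeta\in\{2^{-2},\dots,2^{-L-1}\}$, with a common $\kappa_0\ge1$. Let $\kappa=81\kappa_0$. Then for each $f$ we can compute an interval that contains $f(S)$ and has length at most $\sqrt{\kappa f(S)}+\kappa$.*

*Proof.* Write $c=f(S)$ and $a=\kappa_0/\zeta$. By (8), the count $c$ lies in
$$\Big[\frac{\hat c_f-a}{1+\zeta},\ \frac{\hat c_f+a}{1-\zeta}\Big].$$
This interval has length $(2\zeta\hat c_f+2a)/(1-\zeta^2)\le3(\zeta c+\kappa_0/\zeta)$. We return the shortest of these intervals.

If $c\le16\kappa_0$, then $\zeta=1/4$ gives length at most $24\kappa_0$. Otherwise, some available $\zeta$ lies between $\frac12\sqrt{\kappa_0/c}$ and $\sqrt{\kappa_0/c}$, and it gives length at most $9\sqrt{\kappa_0c}$. ∎

### A.2 Proof of Lemma 3

We may assume that $m=\lceil\varepsilon n/2\rceil\le n$. Let $H=\sum_{t\le m}1/t$. Consider a round, and let $\mathcal J$ be the set of unanswered queries.

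**Decomposing the queries.** Restrict the columns of $Q'$ to $\mathcal J$, and use the inner product $\langle f,g\rangle=|\mathcal J|^{-1}\sum_{q\in\mathcal J}f_qg_q$.

Run greedy Gram–Schmidt for $m$ steps, as in reduced basis methods [DPW13]. At step $t$, let $d_t$ be the largest distance from a column to the span of $e_1,\dots,e_{t-1}$. Let $e_t$ be the normalized residual of a farthest column, or $e_t=0$ if $d_t=0$.

The $d_t$ are nonincreasing. The Cauchy–Binet formula bounds the Gram determinant of the first $t$ chosen columns:
$$d_t^{2t}\le\prod_{i\le t}d_i^2\le\binom{|\mathcal J|}t|\mathcal J|^{-t}\Delta^{2t}\le\frac{\Delta^{2t}}{t!}.$$
Hence $d_t^2\le e\Delta^2/t$. Define
$$\phi(x)=\big(\sqrt t\,\langle Q'(x),e_t\rangle\big)_{t\le m},\qquad u_q=\big(e_t(q)/\sqrt t\big)_{t\le m},\qquad z_q(x)=q(x)-u_q\cdot\phi(x).$$
For every record $x$,
$$\|\phi(x)\|_2^2=\sum_{t\le m}\sum_{i=t}^m\langle Q'(x),e_i\rangle^2\le\sum_{t\le m}d_t^2\le eH\Delta^2 .$$

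Averaging over $q\in\mathcal J$, the mean of $\|u_q\|_2^2$ is at most $H$. For each $x$, the mean of $z_q(x)^2$ is at most $d_m^2\le e\Delta^2/m$.

Let $V_q=\sum_{x\in S}z_q(x)^2$ and $B_q=\max_{x\in\mathcal X}|z_q(x)|$. Call $q$ *good* if
$$\|u_q\|_2^2\le4H\qquad\text{and}\qquad V_q\le8e\Delta^2/\varepsilon .$$
By Markov's inequality, at least half of the queries are good. The entries of $Q'$ are at most $\Delta$ in absolute value, so a good query also satisfies $B_q\le\Delta+2\sqrt e\,H\Delta\le5H\Delta$. The algorithm does not need to know which queries are good.

**The linear part.** Release $\sum_{x\in S}\phi(x)$ by the Gaussian mechanism, with privacy parameters $(\varepsilon/(2N),\delta/(2N))$. The noise has standard deviation
$$\sigma=O\big(N\Delta\sqrt{H\log(N/\delta)}/\varepsilon\big)$$
in each coordinate.

This gives an interval for $u_q\cdot\sum_{x\in S}\phi(x)$ of half-length $\sigma\|u_q\|_2\sqrt{2\ln(4kN/\xi)}$. All these intervals are valid, except with probability $\xi/(2N)$.

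**The residual.** If $B_q=0$, there is nothing to estimate. Otherwise, let $f^+_{q,\ell}$ and $f^-_{q,\ell}$, for $\ell\le L$, be the binary digits of the positive and negative parts of $z_q/B_q$. We write the value 1 as $0.11\ldots$ for this purpose. These digits are counting queries, and pointwise
$$\Big|z_q-B_q\sum_\ell2^{-\ell}(f^+_{q,\ell}-f^-_{q,\ell})\Big|\le\frac{B_q}{2n},\qquad\sum_{\ell,\pm}B_q^24^{-\ell}f^\pm_{q,\ell}\le z_q^2 .$$

Apply Claim 5 to these at most $2kL$ queries, with total failure probability $\xi/(2N)$. The estimates come from one of two sources.

- For part (a), use Fact 2 once for each $\zeta$, with privacy parameters $(\varepsilon/(2NL),\delta/(2NL))$.
- For part (b), use a fresh sample with $p=\varepsilon/N$.

In either case, $\kappa$ is $1/\varepsilon$ times the appropriate polylogarithmic factor. Combining the intervals and applying Cauchy–Schwarz gives an interval for $\sum_{x\in S}z_q(x)$ of length at most
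$$B_q+\sum_{\ell,\pm}B_q2^{-\ell}\Big(\sqrt{\kappa f^\pm_{q,\ell}(S)}+\kappa\Big)\le B_q+\sqrt{2L\kappa V_q}+2\kappa B_q .$$

**Accuracy.** Add the intervals for the two parts. Answer the $\lceil|\mathcal J|/2\rceil$ queries with the shortest intervals by their midpoints. After $N$ rounds, no query remains.

With probability at least $1-\xi$, all the intervals in all rounds are valid and obey the length bounds above. A good query then has an interval of length $(\Delta/\varepsilon)\cdot\mathrm{polylog}$. At least half of the queries in each round are good, so every answered query has an interval at most this long.

**Privacy.** The objects $\phi$, $u_q$, $B_q$, and $f^\pm_{q,\ell}$ depend only on the workload and on $\mathcal J$. The set $\mathcal J$ is determined by earlier releases. Part (a) therefore follows from adaptive composition.

For part (b), let $T$ be the union of the $N$ samples. It contains each position independently with probability at most $\varepsilon$. Conditioned on the samples, records outside $T$ are accessed only through the $N$ Gaussian mechanisms. So the algorithm is sample-assisted $(\varepsilon,\delta)$-DP. ∎
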